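# Generalization in Selectivity Learning: Shorter Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Xu, Marcus and Ives proved that selectivity predictors induced by *signed measures* are learnable. Their main theorem adds that in-distribution error $\epsilon$ forces out-of-distribution (OOD) error $O(\sqrt\epsilon)$ under three assumptions. We give short, self-contained proofs of both results.

The OOD bound takes one integration and one chain of inequalities. It keeps the original constant and no longer requires densities. This proof streamlines the original and does not rest on a new idea. The larger simplification is in the learnability theorem, which supplies the premise of the OOD bound. A single averaging step replaces low-crossing orderings, bucketing and a parity analysis, and improves the bound by a factor of $1/\gamma$, up to logarithms. We also show how to pass from training error to OOD error with no fat-shattering theory at all.

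## 1 Introduction

A query optimizer needs to know what fraction of a table a predicate selects. Query-driven models learn this fraction, the *selectivity*, from past queries. Their value depends on their accuracy on new queries, which may come from a different workload.

**Limitations of prior proofs.** Wu et al. [12] analyze this problem in two stages. Their Theorem 4.1 bounds the fat-shattering dimension of predictors induced by signed measures, and so controls the in-distribution error. Their main result, Theorem 4.2, transfers that control to a new workload. The first stage imports two lemmas from Hu et al. [7], one of them a substantial tool from range searching. Both stages work with densities, although the data distribution of a finite table has none.

> **Question 1:** *What does the OOD bound really require?*
>
> **Question 2:** *Can its in-distribution premise be obtained by elementary means?*

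**A sketch of the results.** Theorems 4.1 and 4.2 and the assumptions are numbered as in [12].

- For Question 1, we integrate the coverage assumption against the total variation of the error measure. The theorem then follows in one line, for discrete and continuous data alike.

  > **Simplified Theorem 4.2.** *Under the assumptions of [12], even without absolute continuity,*
  > $$\mathrm{er}_P(\hat S)\le \frac{(C_1+1)C_2}{c_3}\sqrt{\mathrm{er}_Q(\hat S)}.$$

- For Question 2, we observe that fat-shattered ranges are pairwise far apart under the *average* of the measures that shatter them. A few random points then distinguish all the ranges, and counting finishes the proof (Theorem 4.1). For the squared loss, one can bypass the fat-shattering dimension by looking at *pairs* of points (Theorem 4.3).

**Organization.** §2 discusses earlier arguments and §3 fixes notation. §4 contains the proofs, and §5 concludes.

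## 2 Prior Work

**Selectivity Learning [7, 12].** For ranges of VC dimension $\lambda$, Hu et al. bounded the fat-shattering dimension of predictors induced by probability measures by $\tilde O(\gamma^{-\lambda-1})$. Wu et al. extended that argument to signed measures and proved the OOD bound. We know of no other proof of the latter. Shen, Panigrahi and Roy [10] treat changing workloads through online regret, which is a different guarantee.

**Convex Hulls [6, 8].** Up to scaling, a predictor is a mixture of the functions $R\mapsto\pm\mathbf 1(x\in R)$, so general results on convex hulls apply. Mendelson and Vershynin [8, Corollary 4.3], combined with Assouad's duality bound [2], give a fat-shattering dimension of $O_\lambda(\gamma^{-2})$ at total variation one. This is a better bound than ours for $\lambda\ge2$, but its proof uses entropy estimates and Gaussian processes. The standard elementary variant, by random signs, needs Sauer's lemma, duality and a concentration inequality. Our proof of Theorem 4.1 needs only the first of these. Anderson and Benedikt [1] study the learnability of mixtures in greater generality.

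**Borrowed Ideas.** Counting well-separated sets by sampling points is Dudley's argument [4]. The proof of Sauer's lemma below is Pajor's [9]. The inequalities in Theorem 4.2 are those of Wu et al. Theorem 4.3 uses a familiar device from $\ell_1$-constrained regression, which bounds a quadratic risk through the entries of the Gram matrix; see Greenshtein and Ritov [5].

## 3 Preliminaries and Problem Setup

### 3.1 Selectivity Functions of Range Queries

A *range space* $\Sigma=(\mathcal X,\mathcal R)$ is a measurable space $\mathcal X$ with a family $\mathcal R$ of measurable subsets. A data distribution $P_D$ gives the true selectivity $S_D(R)=P_D(R)\in[0,1]$.

As in the OOD theorem of [12], queries are labeled by their true selectivities. The training and test workloads are therefore described by distributions $Q$ and $P$ on $\mathcal R$. For a predictor $\hat S:\mathcal R\to\mathbb R$, put
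$$\mathrm{er}_Q(\hat S)=\mathbb E_{R\sim Q}\big(\hat S(R)-S_D(R)\big)^2,$$
and define $\mathrm{er}_P$ likewise. We take $(x,R)\mapsto\mathbf 1(x\in R)$ to be jointly measurable, as [12] does implicitly.

### 3.2 Measure Theory

A *signed measure* $\mu$ is a countably additive real-valued set function. Its total variation $|\mu|$ is a finite positive measure with $|\mu(E)|\le|\mu|(E)$. If $\mu$ has density $f$, then $|\mu|$ has density $|f|$.

We say that $\mu$ *induces* $\hat S$ if the two agree on $\mathcal R$. Let $\mathcal S(C)$ be the class of predictors induced by signed measures with $|\mu|(\mathcal X)\le C$. It contains the class $\mathcal S_{\mathrm{sgn}}(C)$ of [12], which also requires a density.

### 3.3 PAC Learning Framework

The *trace* of a set $R$ on $Y$ is $R\cap Y$. A family *shatters* $Y$ if every subset of $Y$ is the trace of a member. The *VC dimension* of $\Sigma$ is the largest size of a set shattered by $\mathcal R$.

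Ranges $R_1,\dots,R_k$ are *$\gamma$-shattered* by a class $\mathcal S$ if there are witnesses $w_1,\dots,w_k\in\mathbb R$ such that, for each $A\subseteq\{1,\dots,k\}$, some $S_A\in\mathcal S$ satisfies
$$S_A(R_i)\ge w_i+\gamma\quad(i\in A),\qquad S_A(R_i)\le w_i-\gamma\quad(i\notin A).$$
The largest such $k$ is the *fat-shattering dimension* $\mathrm{fat}(\mathcal S;\gamma)$.

### 3.4 Existing Theoretical Results

Theorem 4.1 uses one combinatorial fact, whose proof we include.

**Lemma 3.1 (Sauer–Shelah).** *If $\Sigma$ has VC dimension at most $\lambda$, its ranges have at most $(t+1)^\lambda$ traces on any set of at most $t$ points.*

*Proof.* Such a set has at most $(t+1)^\lambda$ subsets of size at most $\lambda$. So it suffices to show that a family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets. This is clear if $|\mathcal F|\le1$.

Otherwise, choose a point $y$ lying in some but not all members, and split $\mathcal F$ according to whether a member contains $y$. Neither part shatters a set containing $y$. A set shattered by either part is shattered by $\mathcal F$. If both parts shatter $T$, then $\mathcal F$ also shatters $T\cup\{y\}$. Induction on $|\mathcal F|$ gives the claim. ∎

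## 4 A Simpler Generalization Theory

The proof of the main theorem, in §4.2, can be read independently of §4.1.

### 4.1 Learnability Under Signed Measures

#### 4.1.1 Learnability

> **Theorem 4.1 (In-Distribution Generalization).** *Suppose $\Sigma$ has VC dimension at most $\lambda$, where $\lambda\ge1$, and let $0<\gamma\le C$. Then*
> $$\mathrm{fat}(\mathcal S(C);\gamma)\le\Big(\frac{8\lambda C}{\gamma}\ln\frac{8\lambda C}{\gamma}\Big)^{\lambda}.$$

The omitted cases are trivial. If $\gamma>C$, no range is $\gamma$-shattered. If the VC dimension is $0$, there is only one range.

#### 4.1.2 Proof of Theorem 4.1

Let $R_1,\dots,R_k$, with $k\ge2$, be $\gamma$-shattered by signed measures $\mu_A$ of total variation at most $C$. The average
$$m=2^{-k}\sum_A|\mu_A|$$
has mass at most $C$. Take distinct indices $i,j$, named so that $w_i\ge w_j$. A quarter of the sets $A$ contain $i$ and omit $j$. For each of these,
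$$|\mu_A|(R_i\oplus R_j)\ \ge\ \mu_A(R_i)-\mu_A(R_j)\ \ge\ 2\gamma,$$
where $\oplus$ is symmetric difference. Hence $m(R_i\oplus R_j)\ge\gamma/2$.

Draw $t=\lceil(4C/\gamma)\ln k\rceil$ independent points from $m/m(\mathcal X)$. The probability that some $R_i\oplus R_j$ contains none of them is at most
$$\binom k2e^{-t\gamma/(2C)}\le\binom k2k^{-2}<1.$$
So the $k$ ranges have distinct traces on some set of at most $t$ points. Lemma 3.1 gives $k\le(t+1)^\lambda$.

To solve for $k$, put $u=k^{1/\lambda}$ and $b=8\lambda C/\gamma\ge8$. Using $\ln(u/b)\le u/b-1$,
$$2u\le b\ln u+4\le b\ln b+u-b+4.$$
Thus $u\le b\ln b$. ∎

#### 4.1.3 Remark

The bound is printed in [12] as $\tilde O(C\gamma^{-\lambda-1})$. For each fixed $C$, Theorem 4.1 implies this and lowers the exponent by one. The proof in [12] treats $C=1$ and rescales, which yields $\tilde O((C/\gamma)^{\lambda+1})$. Theorem 4.1 improves that bound uniformly in $C$.

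The printed bound cannot be read as linear in $C$ for all range spaces. Take the $N=s^2+s+1$ lines of a projective plane of prime order $s$. They have VC dimension $2$, and their incidence matrix satisfies $MM^{\mathsf T}=sI+J$, with $J$ the all-ones matrix. Each $v\in\{\pm\gamma\}^N$ is thus realized on the lines by the point weights $M^{-1}v$, and
$$\|M^{-1}v\|_1\le\sqrt N\,\|v\|_2/\sqrt s=\gamma N/\sqrt s.$$
With $C=\gamma N/\sqrt s$, all $N$ lines are $\gamma$-shattered, and $N\sim(C/\gamma)^{4/3}$ as $s\to\infty$. Replacing the points by disjoint unit intervals gives the same example with densities.

### 4.2 OOD Generalization Error

#### 4.2.1 Main Theoretical Results

The predictor $\hat S$ may depend on the training sample. The constants $C_1\ge0$ and $C_2,c_3>0$ do not.

**Assumption 4.1 (Boundedness).** $|\hat S(R)|\le C_1$ for every $R\in\mathcal R$.

**Assumption 4.2 (Coverage).** $\Pr_{R\sim P}[x\in R]\le C_2\Pr_{R\sim Q}[x\in R]$ for every $x\in\mathcal X$.

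**Assumption 4.3 (Limited cancellation).** The error $\hat S-S_D$ is induced by a signed measure $\nu$ with
$$\mathbb E_Q\,|\nu(R)|\ \ge\ c_3\,\mathbb E_Q\,|\nu|(R).$$

*Remark.* The first two assumptions are those of [12]. Their third is the special case $d\nu=(\hat f-f_D)\,dx$, where $\hat f$ and $f_D$ are densities inducing $\hat S$ and $S_D$.

> **Theorem 4.2 (OOD Generalization).** *Under Assumptions 4.1–4.3,*
> $$\mathrm{er}_P(\hat S)\le\frac{(C_1+1)C_2}{c_3}\sqrt{\mathrm{er}_Q(\hat S)}.\tag{1}$$
> *In particular, if $\mathrm{er}_Q(\hat S)<\epsilon$ with probability at least $1-\delta$ over the training sample, then $\mathrm{er}_P(\hat S)<\frac{(C_1+1)C_2}{c_3}\sqrt\epsilon$ with probability at least $1-\delta$.*

*Proof.* The number $|\nu(R)|$ is at most $C_1+1$ and at most $|\nu|(R)$. This gives the first inequality in
$$\frac{\mathrm{er}_P(\hat S)}{C_1+1}\ \le\ \mathbb E_P|\nu|(R)\ \le\ C_2\,\mathbb E_Q|\nu|(R)\ \le\ \frac{C_2}{c_3}\,\mathbb E_Q|\nu(R)|\ \le\ \frac{C_2}{c_3}\sqrt{\mathrm{er}_Q(\hat S)}.$$
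The second is Assumption 4.2 integrated against $|\nu|$, since $\int\Pr[x\in R]\,d|\nu|(x)=\mathbb E\,|\nu|(R)$ by Tonelli's theorem. The third is Assumption 4.3, and the fourth is Cauchy–Schwarz. ∎

All four inequalities can be equalities at once.

**Example 4.1.** Split $\mathcal X=[0,1)$ into $N\ge C_2$ equal intervals, and let $P_D$ have a density giving them masses $y_1,\dots,y_N$. Let $Q$ be uniform on these intervals. Let $P$ choose $\mathcal X$ with probability $C_2/N$, and the empty range otherwise. For $\hat S=-C_1S_D$, the assumptions hold with $\nu=-(C_1+1)P_D$ and $c_3=1$. After division by $(C_1+1)^2C_2$, inequality (1) reads
$$\frac1N\sum_i y_i\le\Big(\frac1N\sum_i y_i^2\Big)^{1/2}.$$
So the theorem contains this form of Cauchy–Schwarz as a special case. For $y_i=1/N$ equality holds, while $\mathrm{er}_Q(\hat S)\to0$ as $N\to\infty$. Hence the square root cannot be improved, and neither can the constant when $c_3=1$.

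#### 4.2.2 From Training Error to OOD Error

To obtain the premise of Theorem 4.2, Wu et al. combine Theorem 4.1 with uniform convergence theory for real-valued classes. Both can be replaced by the classical inequality for sets.

**VC inequality** ([11], in the form of [3, Theorem 12.5]). *Let $Q_n$ be the empirical distribution of $n$ independent samples from $Q$. If a class $\mathcal A$ of events has at most $K$ traces on any $n$ points, then for every $\eta>0$,*
$$\Pr\Big[\sup_{A\in\mathcal A}|Q(A)-Q_n(A)|>\eta\Big]\le8Ke^{-n\eta^2/32}.$$

We make the usual measurability assumptions on suprema. This inequality is used only in the next theorem, where $\mathrm{er}_{Q_n}$ is the training error.

> **Theorem 4.3.** *Suppose $\Sigma$ has VC dimension at most $\lambda$. For $\delta\in(0,1)$, put*
> $$\eta=\sqrt{32\big(2^{\lambda+2}\ln(n+1)+\ln(8/\delta)\big)/n}.$$
> *With probability at least $1-\delta$, every $\hat S\in\mathcal S(C)$ satisfies*
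> $$|\mathrm{er}_Q(\hat S)-\mathrm{er}_{Q_n}(\hat S)|\le(C+1)^2\eta.$$
> *On the same event, whenever Assumptions 4.1–4.3 also hold,*
> $$\mathrm{er}_P(\hat S)\le\frac{(C_1+1)C_2}{c_3}\sqrt{\mathrm{er}_{Q_n}(\hat S)+(C+1)^2\eta}.$$

*Proof.* Let $A_x=\{R:x\in R\}$. These sets cannot shatter $2^{\lambda+1}$ ranges, by Assouad's argument [2]. If they did, we could index the ranges as $R_I$ for $I\subseteq\{1,\dots,\lambda+1\}$ and choose $x_j$ in exactly those $R_I$ with $j\in I$. Then $\mathcal R$ would shatter $x_1,\dots,x_{\lambda+1}$.

By Lemma 3.1, the sets $A_x$ have at most $(n+1)^{2^{\lambda+1}}$ traces on $n$ ranges. The sets $A_x\cap A_y$ have at most the square of that number. So with probability at least $1-\delta$, we have $|(Q-Q_n)(A_x\cap A_y)|\le\eta$ for all $x,y$.

Let $\mu$ induce $\hat S$ with $|\mu|(\mathcal X)\le C$, and put $\nu=\mu-P_D$. Writing $\nu(R)^2$ as a double integral and applying Fubini's theorem gives
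$$\mathrm{er}_Q(\hat S)-\mathrm{er}_{Q_n}(\hat S)=\iint(Q-Q_n)(A_x\cap A_y)\,d\nu(x)\,d\nu(y).$$
Since $|\nu|(\mathcal X)\le C+1$, the first claim follows. Inequality (1) gives the second. ∎

### 4.3 Summary and Discussion

| Result | Proof in [12] | Proof here |
|---|---|---|
| Fat-shattering bound | Witness buckets, two lemmas of [7] including a low-crossing ordering, odd and even alternating sums, densities | One average, a union bound, Lemma 3.1 |
| OOD bound | Densities, two exchanges of integration, an intermediate probability estimate | One integration and one deterministic chain |
| Training error to true error | Fat-shattering bound and real-valued uniform convergence | One identity and the VC inequality for sets |

The first and third rows are different arguments from those of [12]. The gain in the second row is modest. It is shorter and more general, but it uses the same inequalities, and we did not find a structurally different proof of that step.

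## 5 Conclusions and Open Problems

Both generalization theorems of Wu et al. have elementary proofs that use no lemma from [7] or [12] and no absolute continuity. Most of the force of the OOD bound comes from Assumption 4.3, which involves the unknown error of the learned predictor. It would be useful to replace it with conditions that can be checked from the workloads and the model class alone. Example 4.1 leaves open which further conditions on realistic workloads give a rate better than $\sqrt\epsilon$.

## References

[1] A. Anderson and M. Benedikt. From learnable objects to learnable random objects. arXiv:2504.00847, 2025.

[2] P. Assouad. Densité et dimension. *Ann. Inst. Fourier* 33(3), 1983.

[3] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

[4] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6(6), 1978.

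[5] E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10(6), 2004.

[6] L. Gurvits and P. Koiran. Approximation and learning of convex superpositions. *J. Comput. Syst. Sci.* 55(1), 1997.

[7] X. Hu, Y. Liu, H. Xiu, P. K. Agarwal, D. Panigrahi, S. Roy and J. Yang. Selectivity functions of range queries are learnable. *SIGMOD*, 2022.

[8] S. Mendelson and R. Vershynin. Remarks on the geometry of coordinate projections in $\mathbb R^n$. *Israel J. Math.* 140, 2004. arXiv:math/0306314.

[9] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, 1985.

[10] F. Shen, D. Panigrahi and S. Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895, 2026.

[11] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16(2), 1971.

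[12] P. Wu, H. Xu, R. Marcus and Z. G. Ives. A practical theory of generalization in selectivity learning. *Proc. VLDB Endow.* 18(6):1811–1824, 2025. arXiv:2409.07014.
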